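\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,natbib,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{rema}[theo]{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}

\def\Z{\mathbb{Z}} \def\R{\mathbb{R}} \def\N{\mathbb{N}}
\def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\PP{\mathbf{P}} \def\QQ{\mathbf{Q}} \def\1{\mathbf{1}}
\def\Nk{\mathcal{N}_\kappa} \def\cC{\mathcal{C}}
\def\cA{\mathcal{A}} \def\cP{\mathcal{P}} \def\cM{\mathcal{M}}
\def\w{\omega} \def\eps{\varepsilon} \def\ee{\mathrm{e}}
\def\Kin{K_{\mathrm{in}}} \def\Kout{K_{\mathrm{out}}}

\begin{document}

\title{Sharp sampling thresholds for recovering the environment law from
snapshots of a transient random walk in a random environment}
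\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-dimensional transient random walk in an i.i.d.\ uniformly elliptic
environment is observed only at deterministic times $t_1<t_2<\cdots$. We ask
whether these positions determine the law of the environment among all laws
with a given Kesten--Kozlov--Spitzer exponent $\kappa$. In the ballistic
regime $\kappa>1$, and for nondecreasing gaps, we prove that they do if and
only if $\sum_k(t_k-t_{k-1})^{1-\kappa}=\infty$. In the sub-ballistic regime,
the times $\exp(k^b)$ suffice if and only if $b\le1$. In particular, the
positions at times $k^2$ determine the law exactly when $\kappa\le2$, and the
positions at times $2^k$ exactly when the speed is zero. Above the threshold
we give an explicit strongly consistent estimator. Below it we construct
distinct environment laws under which the observations have equivalent
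distributions.
\end{abstract}

\section{Introduction}

Random walks in random environments (RWRE) describe a particle moving through
a frozen disordered medium. They go back to \cite{Chernov} and \cite{Temkin}.
On $\Z$, the criteria for transience and for positive speed are due to
\cite{Sol}. \cite{KKS} showed that the fluctuations of a transient walk are
governed by one exponent $\kappa$, which measures how rare deep traps are.

The inverse question is to infer the law of the environment from one
trajectory. It is motivated in part by DNA unzipping experiments \citep{BCMM}.
\cite{AdEn} proved that a complete trajectory determines this law. In
parametric models, \cite{CFLLM} introduced a maximum likelihood estimator for
ballistic walks, and \cite{FLM} proved that it is asymptotically normal and
efficient. The sub-ballistic and recurrent regimes were studied by \cite{FGL}
and \cite{CFLL}, and nonparametric estimators were given by \cite{DL} and
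\cite{HLM}. All these procedures count the steps made from each site, so they
need a record of every step. \cite{FLM} also looked at the opposite extreme,
an estimator based on a single hitting time. They observed that its behaviour
depends on $\kappa$, unlike that of the maximum likelihood estimator. This
raises the question of how much of the path has to be seen.

We answer this question for observations of the position at deterministic
times, with no parametric assumption. For a ballistic walk, the critical gap
between observations near time $t$ is of order $t^{1/\kappa}$, and we obtain a
necessary and sufficient series criterion. For a walk with zero speed, a
number of observations of order $\log t$ up to time $t$ is enough. To our
knowledge, neither a sufficient nor a necessary condition was previously known
for such data.

The sufficiency proof waits until many consecutive observations fall in one
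trap, and reads the environment from their histogram. The localization of
sub-ballistic walks in traps was established by \cite{ESZ}, and \cite{And}
estimated the potential of Sinai's walk from its local times. Here we need
estimates that remain valid when visits to deep traps are rare events.

Necessity is the harder part. For compound Poisson processes, \cite{Duval}
showed that large gaps destroy identifiability, because increments retain
little more than the first moments of the jumps. For RWRE, matching moments is
not enough. The time spent in a trap has a heavy tail, and both this tail and
the position inside the trap might reveal infinitely many features of the law.
We show that, to the precision required, they reveal only finitely many. The
proof uses the two-scale method of \cite{DH} and the Mellin transform
technique of \cite{CLNP}. \cite{GGG} made this method rigorous at leading
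order for a Lyapunov exponent. We carry it to every order for the annealed
generating functions of the walk.

Section~\ref{sect:res} contains the model, the estimator and the results, and
Section~\ref{sect:ex} gives examples. Consistency is proved in
Section~\ref{sect:cons}. In Section~\ref{sect:twins} we construct two laws
whose regeneration blocks agree to a high order, and in
Section~\ref{sect:equiv} we show that sparse observations cannot separate
them.

\section{Material and results}\label{sect:res}

\subsection{A transient random walk observed at sparse times}

Let $\w=(\w_x)_{x\in\Z}$ be i.i.d.\ with a law $\nu$ whose support is a
compact subset of $(0,1)$. We write $\P$ and $\E$ for the corresponding
probability and expectation. Under the quenched law $P_\w$, the walk $X$
starts from $0$ and steps from $x$ to $x+1$ with probability $\w_x$, and to
$x-1$ otherwise. The annealed law is $\PP=\E P_\w$. Put
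\[
\rho_x=\frac{1-\w_x}{\w_x},\qquad m(z)=\E(\rho_0^z),\quad z\in\mathbb C .
\]
For $\kappa\in(0,\infty)$, let $\Nk$ be the set of such laws with
$\E\log\rho_0<0$ and $m(\kappa)=1$. Then $m<1$ on $(0,\kappa)$. The walk is
transient to the right, with positive speed if $\kappa>1$ and zero speed if
$\kappa\le1$ \citep{Sol}. The potential $V$ and the reversible measure $\pi$
are given by
\[
V(0)=0,\qquad V(x)-V(x-1)=\log\rho_x,\qquad \pi(x)=(1+\rho_x)\ee^{-V(x)}.
\]

Fix integers $0=t_0<t_1<\cdots$ and let $\Delta_k=t_k-t_{k-1}$. The data are
the \emph{snapshots} $(X_{t_k})_{k\ge1}$, whose annealed law is denoted by
$\QQ^\nu$.

\begin{defi}
The times $(t_k)$ \emph{determine} $\Nk$ if some measurable function of the
snapshots equals $\nu$, $\QQ^\nu$-almost surely, for every $\nu\in\Nk$.
\end{defi}

The letters $c,C$ denote positive constants that may depend on $\nu$ and
change from line to line.

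\subsection{An estimator}\label{sect:est}

Let $r$ be a large integer and $J=\lceil\ee^{r^2}\rceil$. A \emph{window} is a
set $W$ of $J$ times of the same parity. It \emph{stalls} if
$X_{\max W}\le X_{\min W}+r$. Let $N_W(x)=\#\{t\in W:X_t=x\}$, and let
$\widehat x_W$ be the lower median of $(X_t)_{t\in W}$. For $j\ge1$ and
$f\ge0$ on $\Z$, set
\[
R_j(f,x)=\left(\frac{\sum_{i=0}^{r-1}[f(x-2i-4)/f(x-2i)]^j}
{\sum_{i=0}^{r-1}[f(x-2i-2)/f(x-2i)]^j}\right)^{1/2},
\]
with value $0$ if a denominator vanishes. Since
\[
\frac{\pi(x-k)}{\pi(x)}=(1+\rho_{x-k})\,\rho_{x-k+1}\cdots\rho_{x-1}\,
\frac{\rho_x}{1+\rho_x},
\]
the quantity $R_j(\pi,x)$ depends only on $(\rho_y)_{y\le x}$, and the
expectations of its two sums have ratio $m(j)^2$. Their terms are bounded and
finitely dependent. Hoeffding's inequality thus gives, for fixed $j$ and
$\delta>0$,
\begin{equation}\label{eq:hoeff}
\P\big(|R_j(\pi,x)-m(j)|>\delta/2\big)\le C\ee^{-cr}.
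\end{equation}

In Section~\ref{sect:windows} we specify, for each $r$, a deterministic list
of windows made of sampling times. It depends on $\kappa$ only through whether
$\kappa>1$.

\begin{defi}
The estimator of $m(j)$ is $\widehat m_{j,r}=R_j(N_W,\widehat x_W)$, where $W$
is the first window of the list that stalls. It is $0$ if there is none.
\end{defi}

\subsection{The underlying renewal structure}

A \emph{bridge} of length $d\ge0$ is a path from $0$ to $d$ that stays in
$[0,d)$ before its last instant. It is \emph{irreducible} if $d\ge1$ and it
makes a left step from each of $1,\dots,d-1$. Every bridge splits uniquely
into irreducible ones. A time $t$ is a \emph{regeneration time} if
$X_s<X_t\le X_{s'}$ whenever $s<t\le s'$. The following facts are classical.

\begin{prop}\citep{KKS,SZ}.\label{prop:regen}
The regeneration times form an infinite sequence $S_0<S_1<\cdots$. Given the
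path up to $S_i$, the recentred future is distributed as $X$ conditioned on
never hitting $-1$, an event of positive probability. The pieces of path
between regeneration times, called \emph{blocks}, are i.i.d. Their law $\mu$
gives to each irreducible bridge its annealed probability. Under $\mu$, the
numbers of left steps from the sites, read from right to left, form an
excursion from $0$ of a branching process $Z$. This process has one immigrant
per generation and geometric offspring laws, whose means are i.i.d.\ copies of
$\rho_0$.
\end{prop}

For a block, let $D$ be its length, $L$ its number of left steps and
$\tau=2L+D$ its duration. For $0<\delta<\min(1,\kappa)$, Jensen's inequality
gives $\mathbf E(Z_1^\delta\mid Z_0=z)\le m(\delta)(z+1)^\delta$. Also, $Z$
jumps from $z$ to $0$ with probability at least $c^{z+1}$. This geometric
drift condition yields
\begin{equation}\label{eq:D}
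\mu(D\ge d)\le C\ee^{-cd}.
\end{equation}
The constants are uniform over laws close to $\nu$ and supported in a fixed
compact subset of $(0,1)$.

\subsection{Assumptions on the sampling times}

\begin{assu}(Frequent sampling).\label{assu:dense}
One of the following holds.
\begin{itemize}
\item[i)] $\kappa>1$, the gaps $\Delta_k$ are nondecreasing, and
$\sum_k\Delta_k^{1-\kappa}=\infty$.
\item[ii)] $\kappa\le1$ and $\sup_{k\ge1}t_{k+1}/t_k<\infty$.
\end{itemize}
\end{assu}

\begin{assu}(Sparse sampling).\label{assu:sparse}
One of the following holds.
\begin{itemize}
\item[i)] $\kappa>1$ and $\sum_k\Delta_k^{1-\kappa}<\infty$.
\item[ii)] $\kappa\le1$ and $\sum_k(t_{k-1}/t_k)^\kappa<\infty$.
\end{itemize}
\end{assu}

\subsection{Results}

\begin{theo}(Consistency).\label{theo:cons}
Under Assumption~\ref{assu:dense}, for every $\nu\in\Nk$ and $j\ge1$, the
estimator $\widehat m_{j,r}$ converges almost surely to $m(j)$ as
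$r\to\infty$.
\end{theo}

\begin{theo}(Indistinguishable laws).\label{theo:equiv}
Let $\kappa>0$. Every weak neighbourhood of a law in $\Nk$ contains two
distinct laws $\nu,\nu'\in\Nk$ such that $\QQ^\nu$ and $\QQ^{\nu'}$ are
mutually absolutely continuous for every sequence $(t_k)$ satisfying
Assumption~\ref{assu:sparse}.
\end{theo}

Since $\rho_0$ is bounded, its moments determine $\nu$. The two theorems
therefore give our main result.

\begin{theo}(Sampling thresholds).\label{theo:main}
\begin{itemize}
\item[i)] Let $\kappa>1$. Times with nondecreasing gaps determine $\Nk$ if and
only if
\[
\sum_{k}(t_k-t_{k-1})^{1-\kappa}=\infty .
\]
\item[ii)] Let $0<\kappa\le1$ and $b>0$. The times $\lceil\exp(k^b)\rceil$,
with repetitions removed, determine $\Nk$ if and only if $b\le1$.
\end{itemize}
\end{theo}

\begin{rema}
For $\kappa\le1$, some sequences satisfy neither assumption, and we do not
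decide those. Recurrent walks and walks with $\rho_0\le1$ almost surely are
not treated. The estimator is designed to reach the threshold, and we make no
claim about its efficiency.
\end{rema}

\section{Examples}\label{sect:ex}

\begin{exam}(Polynomial and geometric times).
Let $\kappa>1$ and $\Delta_k=\lceil k^b\rceil$. These times determine $\Nk$ if
and only if $b\le1/(\kappa-1)$. At the critical value, the number of snapshots
before time $t$ is of order $t^{1-1/\kappa}$. Over all $\kappa>0$, the times
$k^2$ determine $\Nk$ if and only if $\kappa\le2$, and the times $2^k$ do so
if and only if $\kappa\le1$.
\end{exam}

\begin{exam}(Environment with two support points).
The law $0.3\,\delta_{0.4}+0.7\,\delta_{0.7}$, simulated by \cite{FLM}, has
$\kappa\approx2.80$. Gaps $\Delta_k=\lceil\sqrt k\rceil$ therefore suffice to
recover it, without knowing that it has two atoms. For the Temkin model
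$p\delta_a+(1-p)\delta_{1-a}$ with $a,p\in(1/2,1)$, Theorem~\ref{theo:cons}
applies with $\kappa=\log\frac p{1-p}\big/\log\frac a{1-a}$. Note that
Theorem~\ref{theo:equiv} concerns the whole class $\Nk$. A parametric
subfamily may remain identifiable, for instance through the speed.
\end{exam}

\section{Consistency}\label{sect:cons}

We fix $j$ and $\delta>0$, and call a window \emph{accurate} if
$|R_j(N_W,\widehat x_W)-m(j)|\le\delta$. Throughout this section $r$ is large.

\subsection{Reading the environment from a histogram}

\begin{lemm}\label{lem:hist}
For every window $W$ and almost every $\w$, with $P_\w$-probability at least
$1-CJ^{-1/4}$,
\[
\Big|N_W(x)-\frac{\pi(x)}{\pi(x+2)}N_W(x+2)\Big|\le J^{7/8}
\quad\text{for all }x\in\Z .
\]
\end{lemm}

\begin{proof}
Let $P$ be the quenched transition matrix, a self-adjoint contraction of
$\ell^2(\pi)$. For even $t$, let $g=P^t(z,\cdot)/\pi(\cdot)=P^t\1_z/\pi(z)$.
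Keeping one term of the Dirichlet form and using the spectral theorem, we get
\[
\pi(x)\w_x\w_{x+1}[g(x)-g(x+2)]^2\le\langle g,(I-P^2)g\rangle_\pi
\le\frac1{(t+1)\pi(z)} .
\]
Put $f_x=\1_x-\frac{\pi(x)}{\pi(x+2)}\1_{x+2}$. Then
$P^tf_x(z)=\pi(x)[g(x)-g(x+2)]$, which is $O((t+1)^{-1/2})$ for
$z\in\{x,x+2\}$. By the Markov property,
\[
\sum_xE_\w\Big(\sum_{t\in W}f_x(X_t)\Big)^2
\le C\sum_{s,t\in W,\ s\le t}(t-s+1)^{-1/2}\le CJ^{3/2}.
\]
Markov's inequality concludes.
\end{proof}

\subsection{Confinement in a short interval}

Starting from $x$, the walk hits $n>x$ before returning to $x$ with
probability $\w_x/\sum_{y=x}^{n-1}\ee^{V(y)-V(x)}$. So if it is killed at $n$,
and possibly elsewhere too, its Green function satisfies
\begin{equation}\label{eq:green}
G(\cdot,x)\le G(x,x)\le C\sum_{x\le y<n}\ee^{V(y)-V(x)} .
\end{equation}
For the interval $[0,n)$, define
\[
H=\max_{x\le y}[V(y)-V(x)],\qquad
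H_2=\max_{x\le y\le x'\le y'}[V(y)-V(x)+V(y')-V(x')].
\]
Since $m(\kappa)=1$, we have
\begin{equation}\label{eq:H2}
\E\,\ee^{\kappa H_2}\le n^4 .
\end{equation}

\begin{lemm}\label{lem:conf}
Let $T$ be large, $\log^{3/2}T\le n\le\log^3T$, and
$\cC=\{0\le X_t<n\text{ for all }t\le T\}$. Then
\begin{equation}\label{eq:tails}
cnT^{-\kappa}\le\PP(\cC)\le CnT^{-\kappa},\qquad
cT^{-\kappa}\le\mu(\tau>T)\le CT^{-\kappa}.
\end{equation}
If $W$ is a window with $\min W\ge\sqrt T$ and $\max W=T$, then
\[
\PP(\cC,\ W\text{ does not stall or is not accurate})\le\eta\,nT^{-\kappa},
\qquad\text{where }\eta=\ee^{-c\sqrt r}.
\]
\end{lemm}

\begin{proof}
\emph{Reduction to one trap.} A killed chain whose mean lifetime is at most
$A$ from every starting point survives until $T$ with probability at most
$2\ee^{-cT/A}$. By \eqref{eq:green} and \eqref{eq:H2}, we may therefore
assume, at a cost $O(T^{-1.05\kappa})$, that
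\begin{equation}\label{eq:simple}
\ee^H\ge T^{0.99},\qquad \ee^{H_2-H}\le T^{0.1}.
\end{equation}
Let $x^\star\le y^\star$ achieve $H$, and put
\[
M_1=\sum_{0\le x\le y^\star}\ee^{V(x^\star)-V(x)},\quad
M_2=\sum_{x^\star\le y<n}\ee^{V(y)-V(y^\star)},\quad \Theta=\ee^HM_1M_2 .
\]
All terms of these two sums are at most $1$. A pair $x\le y$ with $y<x^\star$
or $x>y^\star$ has $V(y)-V(x)\le H_2-H$. Thus \eqref{eq:green} and
\eqref{eq:simple} give $P_\w(\cC)\le2\ee^{-cT/\Theta}$.

\emph{The law of the trap.} For a small constant $c_1$, let $\mathcal B$ be
the event that $|R_j(\pi,x)-m(j)|>\delta/2$ for some
$x\in\{x^\star-1,x^\star\}$, or that the terms of $M_1$ with
$|x-x^\star|>\sqrt r$ add up to more than $\ee^{-c_1\sqrt r}$. We claim that,
for $s\ge0$ and $A\ge1$,
\begin{align*}
\P(s\le H<s+1,\ M_1M_2\ge A)&\le Cn\,\ee^{-\kappa s}A^{-2\kappa-2},\\
\P(s\le H<s+1,\ \mathcal B)&\le Cn\,\ee^{-\kappa s}\ee^{-c\sqrt r}.
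\end{align*}
Sum over the values $(x,y)$ of $(x^\star,y^\star)$, and tilt the law of each
of $\rho_{x+1},\dots,\rho_y$ by $\rho^\kappa$. This produces a factor at most
$\ee^{-\kappa s}$. For fixed $x$, extend the tilt to all sites to the right of
$x$. Under the resulting law, $\ee^{\kappa[V(x)-V(z)]/2}$ has mean
$m(\kappa/2)^{|z-x|}$ for every $z\in\Z$. Hence
$\sum_z\min(1,\ee^{V(x)-V(z)})$, which dominates $M_1$, has all its moments,
and its part with $|z-x|>\sqrt r$ has mean at most $C\ee^{-c\sqrt r}$. The
bound \eqref{eq:hoeff} at $x$ and $x-1$ is not affected by the tilt. The sum
over $y$ counts the visits to $[s,s+1)$ of a random walk with positive drift,
and this count has a second moment bounded in $s$. The Cauchy--Schwarz
inequality now handles the events $\mathcal B$ and $\{M_1\ge\sqrt A\}$. For
$\{M_2\ge\sqrt A\}$, fix $y$ and extend the tilt to the left instead. This
proves the claim.

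Summing over $s$, and using the geometric mean of the two bounds, we get
\[
\P(\Theta>u)\le Cnu^{-\kappa},\qquad
\P(\Theta>u,\mathcal B)\le C\ee^{-c\sqrt r}nu^{-\kappa}.
\]
Therefore $\PP(\cC)\le CnT^{-\kappa}$, and the environments in $\mathcal B$
contribute at most $C\ee^{-c\sqrt r}nT^{-\kappa}$.

\emph{Snapshots in a typical trap.} Let $\w\notin\mathcal B$ satisfy
\eqref{eq:simple}, and let $t\in W$. The mean exit times from $[0,x^\star)$
and from $(y^\star,n)$ are at most $Cn^2T^{0.1}$. So the probability that
$\cC$ holds and $x^\star$ is not hit by time $\sqrt T$ is at most
$Cn^2T^{-0.4}$. After that hit, use $P^s(x^\star,x)\le\pi(x)/\pi(x^\star)$ for
$x\le y^\star$. Positions in $(y^\star,n)$ contribute at most
$C\ee^{-H}n^2T^{0.1}$, by decomposing at the last visit to $y^\star$. As
$T\ge J$, we obtain
\[
P_\w(\cC,\ |X_t-x^\star|>\sqrt r)\le C\ee^{-c_1\sqrt r}.
\]
Hence on $\cC$, outside an event of probability $C\ee^{-c_1\sqrt r}$, the
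conclusion of Lemma~\ref{lem:hist} holds, and the first snapshot, the last one
and more than half of all of them lie within $\sqrt r$ of $x^\star$. Then $W$
stalls, $|\widehat x_W-x^\star|\le\sqrt r$, and some $x_0$ within $\sqrt r$ of
$x^\star$ has $N_W(x_0)\ge J/(6\sqrt r)$. Iterating Lemma~\ref{lem:hist} gives
\[
\frac{N_W(x)}{N_W(x_0)}=\frac{\pi(x)}{\pi(x_0)}\big(1+O(C^rJ^{-1/8})\big),
\qquad x-x_0\in2\Z,\quad |x-x_0|\le3r .
\]
Moving $x$ by an even distance $O(\sqrt r)$ changes $R_j(\pi,x)$ by
$O(r^{-1/2})$, so $W$ is accurate. Finally,
$\E\min(C\ee^{-c_1\sqrt r},2\ee^{-cT/\Theta})\le
C\ee^{-c_1\sqrt r/2}nT^{-\kappa}$. This proves the last assertion of the
lemma.

\emph{The remaining bounds in \eqref{eq:tails}.} Suppose that $S_0=0$, that
the first $\lfloor cn\rfloor$ blocks have total length less than $n$, and that
one of them lasts longer than $T$. Then $\cC$ holds. By \eqref{eq:D},
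\[
\PP(\cC)\ge c\big[1-(1-\mu(\tau>T))^{\lfloor cn\rfloor}-\ee^{-cn}\big].
\]
This gives $\mu(\tau>T)\le CT^{-\kappa}$, and reduces the lower bound on
$\PP(\cC)$ to the one on $\mu(\tau>T)$.

Let $Z'\le Z$ count the descendants of the first immigrant, and let $\Pi_k$ be
the product of the first $k$ offspring means. Under the tilted environment
law, $\Pi_k$ grows exponentially, so the quenched martingale $Z'_k/\Pi_k$ is
bounded in $L^2$. With positive probability it thus stays above some $c>0$.
Stop when $\Pi_k$ first exceeds $T/c$, and undo the tilt. We find that $Z'$
reaches $T$ with probability at least $c'T^{-\kappa}$, and on this event
$\tau>T$.
\end{proof}

\subsection{Counting regenerations}

We record three consequences of \eqref{eq:tails}. For $\kappa\le1$, put
$\upsilon(t)=t^\kappa$ if $\kappa<1$ and $\upsilon(t)=t/\log t$ if $\kappa=1$.
Then $\mu(\min(\tau,t))$ is of order $t/\upsilon(t)$. Wald's identity and
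Markov's inequality, applied to the truncated durations, give the following
for $t\ge2$.
\begin{itemize}
\item[(R1)] A time interval of length $t$ contains on average at most
$C\upsilon(t)$ regeneration times.
\item[(R2)] The total duration of $n$ blocks exceeds $t$ with probability at
most $Cn/\upsilon(t)$.
\end{itemize}
For $\kappa>1$, there is $c_0>0$ with the following property.
\begin{itemize}
\item[(R3)] The probability that $S_0\le s$ and $(s,s+d)$ contains at most
$c_0d$ regeneration times is at most $Cd^{1-\kappa}$.
\end{itemize}
Indeed, the block containing $s$ ends after $s+d/2$ with probability at most
$\sum_{i\ge\lfloor d/2\rfloor}\mu(\tau>i)$. By the Fuk--Nagaev inequality
\citep{Nag}, the duration of the next $n$ blocks exceeds twice its mean with
probability at most $Cn^{1-\kappa}$.

\subsection{Proof of Theorem~\ref{theo:cons}}\label{sect:windows}

We define the windows $W_i$, with endpoints $a_i<b_i$. For the analysis we
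attach to each a scale $d_i$, a time interval $I_i$ and a weight $q_i\le1$.

Under Assumption~\ref{assu:dense}~i), let $s_i=t_{2Ji}$ and $d_i=s_{i+1}-s_i$.
The sequence $(d_i)$ is nondecreasing and $\sum d_i^{1-\kappa}=\infty$. Keep
only the indices $i\ge3$ with $d_i\le2d_{i-2}$. Along the other indices $d_i$
grows geometrically, so the series still diverges. Let $W_i$ consist of $J$
sampling times of one parity in $[s_i,s_{i+1})$. Put $I_i=(s_{i-2},s_{i-1})$
and $q_i=d_i^{1-\kappa}$.

Under Assumption~\ref{assu:dense}~ii), extract a subsequence whose successive
ratios are bounded and at least $2$, and cut it into groups of $2J$ terms.
From every second group take $J$ times of one parity. Discard finitely many of
these windows, so that $a_i\ge J^2$ and $b_i\le a_i^{3/2}$. Put $d_i=b_i$,
$I_i=(a_i/J,a_i/2)$ and $q_i=\upsilon(a_i)d_i^{-\kappa}$. Here $b_i/a_i$ is
bounded in $i$, and $\log a_i=O(i)$.

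In both cases $\sum q_i=\infty$, the intervals $I_i$ are disjoint and lie
after time $J$, and
\[
d_i/8\le b_i-a_i\le d_i,\qquad
b_i-s\le3d_i\ \text{ and }\ a_i-s\ge\sqrt{b_i-s}\quad\text{for }s\in I_i .
\]
Since $S_0\le J$ for all large $r$, we intersect all events below with
$\{S_0\le J\}$. Let $n_i=\lceil\log^2d_i\rceil$, which is larger than $r$.

\emph{Inaccurate stalls are rare.} We claim that
\begin{equation}\label{eq:bad}
\PP(W_i\text{ stalls and is not accurate})\le C\eta q_i .
\end{equation}
Drop the index $i$, and group the blocks into consecutive packets of $n$
blocks. If $W$ stalls, then $(a,b]$ contains at most $r$ regeneration times.
So $[a,b]$ is covered by two consecutive packets, the first starting at a time
$s\le a$. Put $T=b-s$. Two packets span more than $Cn$ sites with probability
at most $\ee^{-n}$. Given a packet start at $s$, Proposition~\ref{prop:regen}
and Lemma~\ref{lem:conf} bound the probability of such a covering with $W$
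inaccurate by
\[
\begin{cases}
C\eta nT^{-\kappa}&\text{if }T\le d^2\text{ and }a-s\ge\sqrt T,\\
CnT^{-\kappa}&\text{if }a-s<\sqrt T\text{, which forces }a-s\le2\sqrt d,\\
2n\,\mu(\tau>T/2n)\le Cn^{1+\kappa}T^{-\kappa}&\text{if }T>d^2 .
\end{cases}
\]
If $\kappa>1$, packet starts are at least $n$ apart, and the sum over $s$ is
at most $C(\eta d^{1-\kappa}+d^{1/2-\kappa}+n^\kappa d^{2-2\kappa})$. If
$\kappa\le1$, the third case does not occur, and (R1) gives the bound
$C[\eta\upsilon(a)+\upsilon(2\sqrt d)]d^{-\kappa}$. As $d\ge J$, both imply
\eqref{eq:bad}.

\emph{A stall occurs early.} Take an initial part of the list whose total
weight lies in $[\eta^{-1/2},\eta^{-1/2}+1]$. By \eqref{eq:bad}, it contains
an inaccurate stalling window with probability at most $C\eta^{1/2}$.

Call $i$ \emph{active} if $I_i$ contains at least $\eta^{1/4}q_id_i^\kappa$
regeneration times. This fails with probability at most $C\eta^{1/4}$. For
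$\kappa>1$ this follows from (R3). For $\kappa\le1$, apply (R2) up to time
$a_i/2$ and (R1) up to time $a_i/J$. By Markov's inequality, the active
indices carry half of the weight of our initial part, except with probability
$C\eta^{1/4}$.

We now run successive trials. Whenever no trial is in progress and the walk
reaches a new maximum $y$ at a time in some $I_i$, we start a trial, which
lasts until $y+n_i$ is hit. It succeeds if the walk stays in $[y,y+n_i)$ until
time $b_i$ and $W_i$ stalls. This event involves only sites from which no step
has yet been made. By Lemma~\ref{lem:conf}, its conditional probability given
the past is at least $cn_id_i^{-\kappa}$. Since $(n_i)$ is nondecreasing, an
active interval starts at least $\eta^{1/4}q_id_i^\kappa/(2n_i)$ trials. So on
the event above, the conditional success probabilities add up to at least
$c\eta^{-1/4}$. The probability that this happens and all trials fail is at
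most $\exp(-c\eta^{-1/4})$.

Altogether, $\PP(S_0\le J,\ |\widehat m_{j,r}-m(j)|>\delta)\le C\eta^{1/4}$.
This is summable in $r$, and the Borel--Cantelli lemma ends the proof.\qed

\section{Two laws with matching regeneration blocks}\label{sect:twins}

From now on, a point of a path is coded by $(\ell,x)\in\Z^2$, where $\ell$ is
the number of left steps made so far and $x$ is the position. Its time is
$2\ell+x$. We also write $\mu$ for the law of $(L,D)$. Let
$\beta(\ell,x,\ell',x')$ be the probability that a block passes through
$(\ell,x)$ before its last instant and ends at $(\ell+\ell',x+x')$. This
measure describes a block that contains a snapshot. Primes on $\mu$ and
$\beta$ refer to a second law $\nu'$. A law is \emph{smooth} if $\log\rho_0$
has a $C^\infty$ density.

\begin{prop}\label{prop:twins}
Let $\nu_0\in\Nk$ be smooth and $q\ge2$. Every weak neighbourhood of $\nu_0$
contains distinct $\nu,\nu'\in\Nk$ such that, for all polynomials $Q$ of
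degree at most $q$, the sequences
\[
\sum_x[Q\cdot(\mu-\mu')](N,x)\qquad\text{and}\qquad
\sum_{\ell+\ell'=N}\sum_{x,x'}[Q\cdot(\beta-\beta')](\ell,x,\ell',x')
\]
are $O(N^{-q})$ and have sum zero over $N\ge0$.
\end{prop}

\subsection{Generating functions}

Give weight $\sigma$ to each left step. Let $\varphi_i(\sigma)$ be the
quenched weight of the paths from $i$ that stay in $[0,i]$ until they hit
$i+1$. Then $\varphi_{-1}=0$ and
$1/\varphi_i=1+\rho_i(1-\sigma\varphi_{i-1})$. The generating function of
bridges is
\[
U(\sigma,\zeta)=\sum_{n\ge0}\zeta^n\,\E\prod_{i=0}^{n-1}\varphi_i(\sigma).
\]
Now distinguish one instant of the bridge other than the last, and use
variables $(\sigma_1,\zeta_1)$ before it and $(\sigma_2,\zeta_2)$ after it.
The generating function becomes
\begin{multline*}
U_2=\sum_{0\le x\le y<n}\zeta_1^x\zeta_2^{n-x}\sigma_1^{y-x}\\
\times\E\Big[(1+\rho_x)\prod_{i=x+1}^y\rho_i\prod_{i=0}^{y-1}\varphi_i(\sigma_1)
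\prod_{i=x}^y\varphi_i(\sigma_1)\prod_{i=x}^{n-1}\varphi_i(\sigma_2)\Big].
\end{multline*}
Here $x$ and $y$ are the position and the running maximum at that instant. We
used that, by time reversal, the paths from $y$ to $x$ inside $[0,y]$ have
total weight
$\sigma_1^{y-x}\frac{\pi(x)}{\pi(y)\w_y}\prod_{i=x}^y\varphi_i(\sigma_1)$.
Splitting bridges into irreducible ones gives the generating functions of
$\mu$ and $\beta$:
\begin{equation}\label{eq:gf}
\widehat\mu=1-\frac1U,\qquad
\widehat\beta=\frac{U_2}{U(\sigma_1,\zeta_1)U(\sigma_2,\zeta_2)}.
\end{equation}

Let $\sigma=1-\eps$ with $\eps\in(0,1)$. Put $u_i=1/\varphi_i-1$ and
$v_i=\eps/u_i$. Then $u_0=\rho_0$ and
$u_i=\rho_i(\eps+u_{i-1})/(1+u_{i-1})$, which is the recursion studied by
\cite{DH}. If $1/\bar\rho\le\rho_0\le\bar\rho$, the Markov chain $(u_i,v_i)$
lives on the curve $uv=\eps$ in $(0,\bar\rho]^2$. For $l\ge0$, define
\begin{gather*}
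\varpi=\frac{1-uv}{(1+u)(1+v)},\qquad \Lambda F=\E F(\rho_0,\eps/\rho_0),\\
K_lF(u,v)=\frac{\varpi^l}{1+u}\,
\E F\Big(\rho_0u\frac{1+v}{1+u},\ \frac v{\rho_0}\frac{1+u}{1+v}\Big).
\end{gather*}
On this curve $K_l1\le1-c\eps$. Call a function \emph{elementary} if it is a
polynomial in $u$, $v$, $(1+u)^{-1}$ and $(1+v)^{-1}$. A \emph{word} is an
expression $\Lambda O_1\cdots O_k1$, where each $O_i$ is some $K_l$, some
$(I-K_l)^{-1}$, or the multiplication by an elementary function.

\begin{lemm}\label{lem:words}
Evaluate any partial derivative of $U$ or $U_2$ with all variables $\sigma$
equal to $1-\eps$ and all variables $\zeta$ equal to $1$. The result is a
finite linear combination of words, divided by powers of $\eps$ and of
$1-\eps$. The combination does not depend on $\nu$.
\end{lemm}

\begin{proof}
Consider sums, over $n$ and over a fixed number of marked sites in $[0,n)$, of
$\E\prod_{i<n}F_i(u_i,v_i)$. Here $F_i$ is elementary at the marks, and equals
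$\varpi^l/(1+u)$ elsewhere, with $l$ constant between consecutive marks. Marks
may be required to be adjacent or to sit at $0$. Once the order of the marks
is fixed, the Markov property turns such a sum into a combination of words.

The series $U$ is of this form. So is $U_2$ on the diagonal, up to a power of
$\eps$, because $1/u=v/\eps$, $\rho_0=u_0$ and, for $i\ge1$,
\[
\sigma\rho_i\varphi_{i-1}^2=\varpi_{i-1}\frac{u_i}{u_{i-1}},\qquad
\rho_i=\frac{u_i}{u_{i-1}}\,\frac{1+u_{i-1}}{1+v_{i-1}} .
\]
Differentiating the explicit powers of $\zeta$ and $\sigma_1$ multiplies the
summand by a polynomial in $x,y,n$, which amounts to adding marks. For a fixed
environment, the recursion gives
\[
\eps\partial_\eps\log u_i=\sum_{0\le k<i}\frac{v_k}{1+v_k}\,
\varpi_{k+1}\cdots\varpi_{i-1},\qquad
\eps\partial_\eps\log v_i=1-\eps\partial_\eps\log u_i .
\]
So each derivative falling on a function of $(u_i,v_i)$ adds at most two marks
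and raises some exponents $l$. This applies separately to the factors that
depend on $\sigma_1$ and on $\sigma_2$. All the series converge geometrically,
which justifies differentiating term by term.
\end{proof}

\subsection{Expansions to every order}

Let $g_0$ be the density of $\log\rho_0$ under $\nu_0$. Take $p>\kappa+1$ such
that $m(z)=1$ has no root with $|\Re z|=p$. By the Riemann--Lebesgue lemma,
the set $\mathcal Z$ of roots with $|\Re z|<p$ is finite. The only root with
$0\le\Re z<\kappa$ is $0$.

Choose linearly independent real smooth functions $g_1,g_2,\dots$, supported
in a compact interval where $g_0>0$, whose Laplace transforms vanish on
$\mathcal Z$ with multiplicity. We use the densities
\[
g_0+\sum_{i\ge1}\theta_ig_i,\qquad\theta\in[-1,1]^{\N}.
\]
We scale the $g_i$ so that these densities form a compact subset of every
$C^k$, exceed $g_0/2$, and are as close to $g_0$ as we wish. By Rouch\'e's
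theorem they then all have the same roots $\mathcal Z$, with the same
multiplicities. In particular they define laws in $\Nk$.

All functions below may depend on $\theta$, but \emph{all bounds and all
finite index sets are independent of $\theta$}. We write $O(u^{s-})$ for a
quantity that is $O(u^{s'})$ on bounded sets for every $s'<s$.

Let $\mathcal E$ be the additive monoid generated by $1$ and by the elements
of $\mathcal Z\cup(-\mathcal Z)$ with positive real part. It has finitely many
elements with real part less than $p$. Let $\cA$ be the class of functions on
$(0,\infty)$ of the form
\[
A(u)=\sum_{a,i}c_{a,i}\,u^a\log^iu+\widetilde A(u),\qquad
(u\partial_u)^k\widetilde A=O(u^{p-})\ \text{ for all }k\ge0,
\]
where the sum is finite, $a\in\mathcal E$ and $\Re a<p$. We call
$u^a\log^iu$ a monomial and $\widetilde A$ a remainder. Let $\cP$ be the class
of functions of $(u,v)\in(0,\bar\rho]^2$, for small $\eps=uv$, that are finite
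sums of products $A(u)B(v)$ with $A,B\in\cA$, up to an error $O(\eps^{p-})$.

The class $\cP$ is an algebra. It contains the elementary functions and the
monomials in $\eps$. Monomials are linearly independent modulo remainders. So
if $F\in\cP$ is $O(u^{s-}v^{s'-})$ with $s,s'\le p$, then after collecting
terms its exponents have real part at least $s$ in $u$ and at least $s'$ in
$v$.

We next remove a rank-one part from $K_l$, for the finitely many $l$ that we
need. Choose $\rho_*<1$ with $g_0(\log\rho_*)>0$. When $\eps=0$ and
$\rho_0=\rho_*$, the map $v\mapsto(v+\eps)/[\rho_0(1+v)]$ has the globally
attracting fixed point $v_*=1/\rho_*-1$. So we can choose a smooth bump
function $\chi(v)\ge0$ with $\chi(v_*)>0$, and a probability $\xi$ supported
near $v_*$, such that
\[
K_l^-F=K_lF-\chi\cdot\xi(F),\qquad\text{where }\xi(F)=\int F(\eps/v,v)\,\xi(dv),
\]
is a positive operator for small $\eps$. Let $G_l=\sum_n(K_l^-)^n$.

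For $0<\delta<\min(1,\kappa)$ we have
$K_l^-v^{-\delta}\le m(\delta)(1+v^{-\delta})$. This is at most
$\lambda v^{-\delta}+\1_{\{v\ge\underline v\}}$ for some $\lambda<1$ and
$\underline v>0$. From $\{v\ge\underline v\}$, the chain with kernel $K_l^-$
reaches a neighbourhood of $v_*$ and is killed within a bounded number of
steps, with probability bounded below. Hence, uniformly in small $\eps\ge0$,
\begin{equation}\label{eq:lyap}
G_lv^{-\delta}\le C_\delta v^{-\delta},\qquad\text{so that}\quad
G_l1=O(\eps^{0-}).
\end{equation}

\begin{lemm}\label{lem:exp}
The operators $K_l$ and $G_l$ map $\cP$ into $\cP$. If $F\in\cP$, then
$\Lambda F$ and $\xi(F)$ are finite combinations of monomials in $\eps$, up to
$O(\eps^{p-})$.
\end{lemm}

\begin{proof}
The last assertion is immediate, because one of the two variables stays in a
compact subset of $(0,\infty)$.

\emph{The operator $K_l$.} It preserves errors $O(\eps^{p-})$. The average
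$\E[A(\rho_0u)B(v/\rho_0)]$ lies in $\cP$: it splits into products if one
factor is a monomial, and it is an error if both are remainders. Next,
$A(u\frac{1+v}{1+u})\in\cP$. This is clear for a monomial, and follows from
Taylor's formula in $v$ for a remainder. The same holds for
$B(v\frac{1+u}{1+v})$. So $K_l$ and $K_l^-$ preserve $\cP$.

\emph{Two problems in one variable.} On the axes $u=0$ and $v=0$, the operator
$K_l^-$ reduces to
\begin{align*}
\Kin B(v)&=(1+v)^{-l}\,\E B\Big(\frac{v}{\rho_0(1+v)}\Big)-\chi(v)\xi(B),\\
\Kout A(u)&=(1+u)^{-l-1}\,\E A\Big(\frac{\rho_0u}{1+u}\Big).
\end{align*}
Let $a\in\mathcal E$ with $\Re a<p$. We claim the following.
\begin{itemize}
\item[(in)] If $v^aB\in\cA$ and $B=O(v^{0-})$, then $Y=\sum_n\Kin^nB$ has the
same two properties.
\item[(out)] If $u^aA\in\cA$ and $A=O(u^\delta)$ with $0<\delta<\kappa$, then
$Y=\sum_n\Kout^nA$ has the same two properties.
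\end{itemize}
Consider (out). The growth bound follows from
$\Kout u^\delta\le m(\delta)u^\delta$. The operator $\cM Y(u)=\E Y(\rho_0u)$
is a convolution in $\log u$ with a smooth compactly supported kernel. So the
equation $Y=A+\Kout Y$ shows that all $(u\partial_u)^kY$ are
$O(u^{\delta-})$.

Suppose that $Y$ has an expansion to order $s$. By this we mean that it is a
finite sum of terms $u^z\log^iu$, plus a function that is $O(u^{s-})$ together
with all its derivatives in $\log u$. Then
\[
(I-\cM)Y=A+(\Kout-\cM)Y
\]
has an expansion to order $s'=\min(s+1,p-\Re a)$. Its exponents are those of
$A$, and those of $Y$ increased by positive integers. Let $Y_1$ be $Y$
multiplied by a smooth cutoff equal to $1$ near $0$, and let
$A_1=(I-\cM)Y_1$. The Mellin transform
$\widehat A_1(z)=\int A_1(u)u^{-z-1}du$ is meromorphic in $\Re z<s'$, has its
poles at these exponents, and decays rapidly on vertical lines. For
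$0<\Re z<\delta$,
\[
\widehat Y_1(z)=\widehat A_1(z)/(1-m(z)).
\]
Shifting the inversion contour to the right gives an expansion of $Y$ to order
$s'$. The only additional exponents are roots in $\mathcal Z$ with positive
real part. The bounds are uniform in $\theta$, because the roots do not move.
After finitely many steps we get $u^aY\in\cA$.

The proof of (in) is the same. The growth bound comes from \eqref{eq:lyap},
the multiplier is $m(-z)$, and the initial contour lies in $-\kappa<\Re z<0$.
The additional exponents are $0$ and elements of $-\mathcal Z$ with positive
real part.

\emph{Iteration.} Let $F\in\cP$, and let $b<p$ be the least real part of its
exponents. The terms whose exponent $a$ in $u$ has $\Re a=b$ can be rewritten
as a sum of terms $\eps^a\log^i\eps\,B(v)$, with $B$ as in (in). Replace each
$B$ by the corresponding $Y$, and call the result $h_1\in\cP$. Functions of
$\eps$ commute with $K_l^-$, and $(K_l^--\Kin)Y=O(uv^{0-})$. So, for some
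$\delta>0$,
\[
F_1=F-(I-K_l^-)h_1\in\cP,\qquad F_1=O(u^{b+\delta}v^{b-}).
\]
The terms of $F_1$ whose exponent $a$ in $v$ has $\Re a=b$ can now be
rewritten as a sum of terms $\eps^a\log^i\eps\,A(u)$, with $A$ as in (out) for
a smaller $\delta$. Replace each $A$ by $Y$ to get $h_2\in\cP$. Since
$(K_l^--\Kout)Y=O(u^\delta v+\eps^\delta)$, all exponents of
$F_1-(I-K_l^-)h_2$ have real part larger than $b$.

Only finitely many values of $b$ are possible. Repeating the construction, we
obtain $h\in\cP$ with $(I-K_l^-)h=F+O(\eps^{p-})$. By \eqref{eq:lyap},
$G_lF=h+O(\eps^{p-})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:twins}}

\emph{Matching on the real axis.} We have
\[
(I-K_l)^{-1}F=G_lF+\frac{\xi(G_lF)}{1-\xi(G_l\chi)}\,G_l\chi .
\]
The denominator is at least $c\eps$, because
$1=G_l[\chi+(I-K_l)1]\ge G_l\chi+c\eps$. By Lemmas~\ref{lem:words} and
\ref{lem:exp}, the derivatives of $U$ and $U_2$ of order at most $q$ are
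therefore rational expressions in $\eps$ and in finitely many scalars
$\Lambda F$ and $\xi(F)$, with $F\in\cP$. These expressions do not depend on
$p$, and each factor of their denominators is at least $c\eps$.

For fixed $\eps$, each scalar is continuous in $\theta$. Its expansion is
unique and has uniform bounds, so its coefficients are continuous in $\theta$
too. Together, all these coefficients define a continuous map from
$[-1,1]^{\N}$ to some $\R^k$. Restrict it to the unit sphere of the first
$k+1$ coordinates. By the Borsuk--Ulam theorem, it takes the same value at two
points $\theta$ and $-\theta$. Let $\nu\ne\nu'$ be the corresponding laws.
Their scalars differ by $O(\eps^{p-})$.

Let $f(\sigma)$ be the generating function in $N$ of one of the sequences of
the proposition. It is a combination of derivatives of order at most $q$ of
$\widehat\mu-\widehat\mu'$ or of $\widehat\beta-\widehat\beta'$. By
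\eqref{eq:gf} and $U\ge1$,
\begin{equation}\label{eq:flat}
f(1-\eps)=O(\eps^{p-C_q}),\qquad\eps\downarrow0,
\end{equation}
where $C_q$ depends only on $q$.

\emph{Analytic continuation.} By the spectral theorem for the walk killed
outside $[0,i]$, we have
$\varphi_i(\sigma)=\int(1-\sigma\lambda^2)^{-1}\varsigma_i(d\lambda)$ for a
positive measure $\varsigma_i$ on $(-1,1)$. Hence
$|\varphi_i|\le\sqrt2\,\varphi_i(1)\le\sqrt2$ on
\[
\Omega=\{|\sigma|<2,\ |\arg(1-\sigma)|<3\pi/4\}.
\]
So the coefficients of degree $d$ in the variables $\zeta$ of $U$ and $U_2$
are at most $C^d$ on $\Omega$. By \eqref{eq:gf}, the same holds for
$\widehat\mu$ and $\widehat\beta$.

Let $f_d$ be the contribution to $(1-\sigma)^{q+1}f(\sigma)$ of the blocks
with $D=d$. Take $\sigma_0\ne1$ on the unit circle, and put $e=|1-\sigma_0|$.
On the disc of centre $\sigma_0$ and radius $e/10$, Cauchy's estimates give
$f_d=O(\ee^{C_2d})$. On the part of this disc where $|\sigma|\le1-\delta e$,
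the power series and \eqref{eq:D} give $f_d=O_\delta(\ee^{-c_2d})$. The rates
$c_2$ and $C_2$ depend only on $\nu_0$. Seen from points within $2\delta e$ of
$\sigma_0$, the harmonic measure of that part tends to $1$ as $\delta\to0$.
The two-constants theorem thus gives $f_d=O(\ee^{-c_2d/2})$ at these points,
for some $\delta$ depending only on $\nu_0$. Summing over $d$, we see that
$(1-\sigma)^{q+1}f$ is holomorphic and bounded on a domain
\[
\Omega_\alpha=\{|\sigma|<1+\alpha,\ |\arg(1-\sigma)|<\pi/2+\alpha\},
\]
where $\alpha>0$ depends only on $\nu_0$, and not on $p$.

Apply the two-constants theorem again, on the part of $\Omega_\alpha$ where
$\eps/2<|1-\sigma|<2\eps$, slit along the real axis. With \eqref{eq:flat},
this gives
\[
f(\sigma)=O\big(|1-\sigma|^{\vartheta(p-C_q)-q-1}\big)\quad\text{on }
\Omega_{\alpha/2},
\]
with $\vartheta>0$ depending only on $\alpha$. We may therefore choose $p$ at
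the outset so that this exponent is at least $q$. The transfer theorem of
\cite{FO} states that a holomorphic function that is $O(|1-\sigma|^q)$ on such
a domain has Taylor coefficients $O(N^{-q-1})$. Their sum is $f(1^-)=0$.\qed

\section{Equivalence of the laws of the snapshots}\label{sect:equiv}

Smooth laws are weakly dense in $\Nk$. Indeed, one may multiply $\rho_0$ by an
independent factor close to $1$, with a smooth density and with $\kappa$-th
moment $1$. So it suffices to prove Theorem~\ref{theo:equiv} for the pair
given by Proposition~\ref{prop:twins}, with $q$ large in terms of $\kappa$.
The main step is to show that, under Assumption~\ref{assu:sparse},
\begin{equation}\label{eq:goal}
\text{the laws of $(X_{t_k})_{k\ge K}$ under $\nu$ and $\nu'$ merge in total
variation as $K\to\infty$.}
\end{equation}

\subsection{Smoothing by short blocks}

The law $\mu$ charges $(1,2)$, $(2,2)$ and $(2,3)$. In each coordinate
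direction it thus dominates a multiple of a fair coin. For the first
differences this gives $\|\nabla\mu^{*n}\|_1\le Cn^{-1/2}$. Splitting $n$ into
$k$ parts, we get for differences of order $k$
\begin{equation}\label{eq:smooth}
\|\nabla^k\mu^{*n}\|_1\le C_kn^{-k/2}.
\end{equation}
The same holds for $\mu'$.

\begin{lemm}\label{lem:lind}
Fix an integer $s\ge1$. If $q$ is large enough in terms of $s$ and $\kappa$,
then
\[
\|\mu^{*n}-\mu'^{*n}\|_1\le Cn^{-s}.
\]
If moreover $\kappa>1$, then
\[
\|(\mu'^{*n}\otimes\mu^{*n})*(\beta-\beta')\|_1\le Cn^{1-\kappa}.
\]
\end{lemm}

\begin{proof}
Put $h=\sqrt n$, and call $\psi$ \emph{slow} if $|\nabla^k\psi|\le C_kh^{-k}$
for all $k\ge0$. Taylor expansions below are the discrete ones.

Write $\mu^{*n}-\mu'^{*n}$ as a telescoping sum of $n$ terms. By duality and
\eqref{eq:smooth}, the norm of each term is $(\mu-\mu')(\psi)$ for some slow
$\psi$. Expand $\psi$ to order $2s+2$, first in $x$ and then in $\ell$. The
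first remainder contributes $O(h^{-2s-2})$ by \eqref{eq:D}. By
Proposition~\ref{prop:twins}, so does the second, and the polynomial terms
vanish. This proves the first bound.

For the second, we must show that $(\beta-\beta')(\psi)=O(h^{2-2\kappa})$ for
slow $\psi$. Expand in $(x,x')$ to order $\lceil2\kappa\rceil$. The remainder
contributes $O(h^{-2\kappa})$, since $\mu(\tau D^k)<\infty$ for every $k$. We
are left with test functions $w(x,x')\psi(\ell,\ell')$, where $w$ is a fixed
polynomial and $\psi$ is slow. Let $N=\ell+\ell'$ and $\gamma=1/(10\kappa)$.

\emph{Short blocks.} On $\{N<h^{1-\gamma}\}$, expand $\psi$ at the origin to
order $\lceil2\kappa/\gamma\rceil$. The remainder is $O(h^{-2\kappa})$. By
Proposition~\ref{prop:twins}, the polynomial terms contribute
$O(h^{-(1-\gamma)(q-1)})$.

\emph{Interpolation on long blocks.} Let $N\ge h^{1-\gamma}$ and
$k=\lceil\kappa-1\rceil$. We construct a polynomial $\Pi_N$ of degree at most
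$3k$, with coefficients $O(N^k)$, such that
$\Psi(\ell,\ell')=\psi(\ell,\ell')-\Pi_N(\ell)$ satisfies
\begin{equation}\label{eq:Psi}
\sum_{\ell+\ell'=N}\Psi(\ell,\ell')=0,\qquad
|\Psi(\ell,\ell')|\le C\big(\min(\ell,\ell')/h\big)^{\kappa-1}.
\end{equation}
Let $p_0$ and $p_1$ be the Taylor polynomials of degree $k-1$ of
$\ell\mapsto\psi(\ell,N-\ell)$ at $0$ and at $N$. The error of $p_0$ is at
most $C\min\{(\ell/h)^k,(\ell/h)^{k-1}\}\le C(\ell/h)^{\kappa-1}$, and
symmetrically for $p_1$. Let $\Xi$ be the polynomial of degree $2k-1$ such
that $\Xi$ vanishes to order $k$ at $0$ and $1-\Xi$ vanishes to order $k$ at
$1$. Then $p_0+\Xi(\ell/N)(p_1-p_0)$ achieves the bound in \eqref{eq:Psi}.
Adding a multiple of $(\ell\ell'/N^2)^k$, with a coefficient
$O((N/h)^{\kappa-1})$, makes the sum vanish.

By Proposition~\ref{prop:twins}, the polynomials $w\Pi_N$ contribute
$O(h^{-2\kappa})$ in total. It remains to show that, for $M\ge h^{1-\gamma}$,
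\begin{equation}\label{eq:dyadic}
|\beta(w\Psi\1_{\{M\le N<2M\}})|\le Ch^{1-\kappa}M^{-\kappa+3\gamma\kappa}\log^CM,
\end{equation}
and likewise for $\beta'$. Indeed, the sum over dyadic $M$ is then
$O(h^{1-2\kappa+5\gamma\kappa})=O(h^{2-2\kappa})$.

\emph{Equilibrium inside a long block.} By \eqref{eq:D}, we may restrict to
$D=d\le\log^2M$. Fix $d$, $x$ and $\w$, and let $\beta_\w(\ell,\ell')$ be the
quenched version of $\beta(\ell,x,\ell',d-x)$. We show that it is nearly
constant on each antidiagonal $\ell+\ell'=N$, away from the two ends.

For $E\subset\{1,\dots,d-1\}$, let $P_E$ be the transition matrix on $[0,d)$
with the left steps from $E$ removed. By inclusion--exclusion,
\begin{gather*}
\beta_\w(\ell,\ell')=\sum_E(-1)^{|E|}a_\ell b_{\ell'},\\
a_\ell=P_E^{x+2\ell}(0,x),\qquad b_{\ell'}=\w_{d-1}P_E^{d-1-x+2\ell'}(x,d-1).
\end{gather*}
The matrix $P_E$ is block triangular, and its diagonal blocks are killed
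reversible walks. Its spectrum is thus real and symmetric. Let
$1>\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, completed by
zeros, and let $G=(I-P_E)^{-1}$. The principal minor of $G$ on $y<y'$ equals
$G(y',y')$ times the Green function at $(y,y)$ with additional killing at
$y'$. Taking the trace and the sum of these minors, \eqref{eq:green} gives
\begin{equation}\label{eq:eig}
\frac1{1-\lambda_1}\le Cd^2\ee^{H_2},\qquad
\frac1{(1-\lambda_1)(1-\lambda_2)}\le Cd^4\ee^{H_2},
\end{equation}
where $H_2$ refers to $[0,d)$. By the Cayley--Hamilton theorem,
$\prod_i(1-\lambda_i^2\sigma)\sum_\ell a_\ell\sigma^\ell$ is a polynomial of
degree at most $2d$. Its coefficients are at most $2^d$, since
$0\le a_\ell\le1$. So for $2d<\ell\le2M$,
\begin{equation}\label{eq:rec}
a_\ell\le(CM)^d\lambda_1^{\ell-2d},\qquad
|a_{\ell+1}-\lambda_1^2a_\ell|\le(CM)^d\lambda_2^{\ell-2d},
\end{equation}
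and the same holds for $b$. Call \emph{negligible} a quantity that is
$O(\exp(-cM^\gamma))$.

If $1-\lambda_1\ge M^{\gamma-1}$, then $a_\ell b_{\ell'}$ is negligible,
because $\max(\ell,\ell')\ge M/2$. If this holds for every $E$, the
contribution of $\w$ is negligible. Otherwise put
$\ell_0=\lceil\ee^{H_2}M^{3\gamma-1}\rceil$. For each $E$ with
$1-\lambda_1<M^{\gamma-1}$, the bounds \eqref{eq:eig} give
$\ell_0\ge\ell_0(1-\lambda_2)\ge M^\gamma$. By \eqref{eq:rec},
\[
a_{\ell+1}b_{\ell'}-a_\ell b_{\ell'+1}
=(a_{\ell+1}-\lambda_1^2a_\ell)b_{\ell'}-a_\ell(b_{\ell'+1}-\lambda_1^2b_{\ell'})
\]
is then negligible for $\ell,\ell'\ge\ell_0$. Hence, in this range,
$\beta_\w(\ell,\ell')$ equals $\beta_\w(\ell_0,N-\ell_0)$ up to a negligible
error.

By \eqref{eq:Psi}, we may subtract this constant on each antidiagonal with
$N\ge2\ell_0$. Only the points with $\min(\ell,\ell')<\ell_0$ remain. Every
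row and every column of $\beta_\w$ has sum at most $1$, so these points carry
a total mass at most $4\ell_0$. The contribution of $\w$ is therefore at most
\[
C\ell_0(\ell_0/h)^{\kappa-1}\le Ch^{1-\kappa}M^{-\kappa+3\gamma\kappa}\ee^{\kappa H_2},
\]
up to a negligible error. Take the expectation using \eqref{eq:H2}, multiply
by $w$, and sum over $x$ and $d$. This proves \eqref{eq:dyadic}.
\end{proof}

\subsection{The ballistic case}

We prove \eqref{eq:goal} under Assumption~\ref{assu:sparse}~i), by a
replacement argument of Lindeberg type. Let $n_k=\lfloor c_0\Delta_k\rfloor$
and $\Gamma_k=\sum_{n\ge n_k}\mu^{*n}$. Let $\iota$ be the law of the point of
the path at time $S_0$.

Fix $K\le K'$. We restrict to the event that $[0,t_K]$ contains more than
$n_K$ regeneration times, and that $(t_{k-1},t_k]$ contains more than $n_k$ of
them for $K<k\le K'$. By (R3), its complement has probability at most
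$\PP(S_0>t_{K-1})+C\sum_{k\ge K}\Delta_k^{1-\kappa}$. The probability that
this event holds and that the path is at $z_k\in\Z^2$ at time $t_k$, for
$K\le k\le K'$, equals
\[
\sum_{(A_k,B_k)}\iota(B_{K-1})\prod_{k=K}^{K'}
\Gamma_k(z_k-z_{k-1}-B_{k-1}-A_k)\,\beta(A_k,B_k),\qquad z_{K-1}:=0 .
\]
Here $A_k,B_k\in\Z^2$ are the two parts of the block containing $t_k$. We
replace the factors by their primed versions, one at a time from left to
right, and bound each change in $\ell^1$ norm over $(z_k)$.

Replacing $\iota$ costs at most $\|(\iota-\iota')*\mu^{*n_K}\|_1$. This tends
to $0$ as $K\to\infty$, by \eqref{eq:smooth}. Replacing $\Gamma_k$ costs at
most $\|\Gamma_k-\Gamma_k'\|_1$, which is $O(n_k^{1-\kappa})$ by
Lemma~\ref{lem:lind} with $s\ge\kappa$.

To replace the $k$th factor $\beta$, put $n=\min(n_k,n_{k+1})$. Detach
$\mu'^{*n}$ from $\Gamma_k'$ and $\mu^{*n}$ from $\Gamma_{k+1}$. For $k=K'$ we
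may insert the latter factor freely, since $B_{K'}$ is summed out. What
remains on the left gives mass at most $1$ to each ending time, because a
renewal process visits a given time at most once. What remains on the right
has total mass at most $1$ from each starting point. The cost is thus at most
\[
\|(\mu'^{*n}\otimes\mu^{*n})*(\beta-\beta')\|_1\le
C(\Delta_k^{1-\kappa}+\Delta_{k+1}^{1-\kappa}).
\]
The total cost tends to $0$ as $K\to\infty$, uniformly in $K'$. This proves
\eqref{eq:goal}.

\subsection{The sub-ballistic case}

Under Assumption~\ref{assu:sparse}~ii), the times $t_k$ eventually grow at
least geometrically. Let $Y_k$ be uniform on
$\{1,\dots,\lceil t_k^{\kappa/8}\rceil\}$, independently of each other and of
the walk.

We first show that adding $2Y_k$ to $X_{t_k}$, for all $k\ge K$, changes the
law of $(X_{t_k})_{k\ge K}$ by $o(1)$ as $K\to\infty$. Put
$n_k=\lceil t_k^{\kappa/2}\rceil$. By \eqref{eq:tails}, (R1) and (R2), the
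probability that $S_0\le t_{k-1}$ and that $(t_{k-1},t_k]$ contains fewer than
$n_k$ complete blocks is at most
\[
C\upsilon(t_{k-1})t_k^{-\kappa}+Cn_k/\upsilon(t_k).
\]
This is summable. So with probability $1-o(1)$, each of these intervals with
$k\ge K$ contains at least $cn_k$ complete blocks of duration $10$. Such a
block has length $2$ or $4$, each with positive probability. Condition on all
durations, on the path up to $S_0$, and on all the other blocks. Then
$X_{t_K}$ and the later increments $X_{t_k}-X_{t_{k-1}}$ are independent. Each
is a constant plus twice a binomial variable with at least $cn_k$ trials. The
added variables shift the $k$th one by an even number $O(t_k^{\kappa/8})$. The
cost is thus at most $C\sum_{k\ge K}t_k^{-\kappa/8}=o(1)$. The same holds
under $\nu'$.

Next we couple the two walks. Let $\gamma=\kappa/20$, and group the blocks
into packets of sizes $M+\lceil i^\gamma\rceil$, $i\ge1$. The path up to $S_0$
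is included in the first packet. Apply Lemma~\ref{lem:lind} with $s>2/\gamma$,
together with \eqref{eq:smooth} for the first packet. We obtain a coupling in
which all packets end at the same points of $\Z^2$, with a probability that
tends to $1$ as $M\to\infty$. On this event, \eqref{eq:D} gives
$|X_t-X'_t|\le Ct^\gamma$ for all large $t$, almost surely. The variables
$2Y_k$ absorb these differences at a cost
$C\sum_{k\ge K}t_k^{\gamma-\kappa/8}$. Letting $K\to\infty$ and then
$M\to\infty$ proves \eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{theo:equiv}}

By \eqref{eq:goal}, the measures $\QQ^\nu$ and $\QQ^{\nu'}$ agree on tail
events. Both are carried by the set of sequences that a nearest neighbour path
can produce. Let $A$ be a subset of this set with $\QQ^\nu(A)=0$. Let $A^*$ be
the set of sequences that agree with an element of $A$ from some index on.

For a possible beginning $\mathbf x=(x_1,\dots,x_K)$, let $A_{\mathbf x}$ be
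the set of its continuations in $A$. The quenched probability of $\mathbf x$
is positive. By the quenched Markov property, the snapshots of the walk
started from $x_K$ at time $t_K$ therefore lie in $A_{\mathbf x}$ with
probability zero, for almost every $\w$. Hence
\[
\PP\big(X_{t_K}=x_K,\ (X_{t_k})_{k>K}\in A_{\mathbf x}\big)=0 .
\]
A countable union over $\mathbf x$ gives $\QQ^\nu(A^*)=0$. Since $A^*$ is a
tail event containing $A$, we get $\QQ^{\nu'}(A)=0$. Exchanging $\nu$ and
$\nu'$ completes the proof.\qed

\end{document}
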